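\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mydef}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{nb}{Note}

\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ip}[1]{\langle #1\rangle_{\V}}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}

\title{\bfseries A short convergence proof for the semi-discrete scheme for
fidelity forced double-obstacle Allen--Cahn on finite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Budd, Van Gennip, and Latz (2020) studied a semi-discrete implicit Euler (SDIE)
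scheme for the fidelity forced double-obstacle Allen--Cahn equation (ACE) on a
finite graph. They showed that it contains the Merriman--Bence--Osher (MBO)
scheme and that, under a spectral condition on the fixed interface parameter
$\eps$, it converges to the ACE as the time step vanishes. We give a short,
self-contained proof of these results. The key observation is that, at each
vertex, the positive and negative parts of the discrete velocity are
non-increasing up to a term linear in time. Helly's selection theorem then makes
the velocities converge pointwise along a subsequence, and one can pass to the
limit in the scheme at each fixed time. No weak compactness or averaging is needed.

The proof works for every fixed $\eps>0$. It also shows that the obstacle terms
converge at all but countably many times, with no passage to a subsequence. The
original theorem gave almost everywhere convergence of a subsequence of their
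Ces\`aro means.

{\bf 2010 AMS Classification.} 34A60, 34B45, 35R02, 65L20.

{\bf Key words.} Allen--Cahn equation, double-obstacle potential, threshold
dynamics, graph dynamics, Helly's selection theorem.
\end{abstract}

\section{Introduction}

This paper concerns the link between two dynamics used for classification on
finite graphs: the Allen--Cahn equation (ACE) and the Merriman--Bence--Osher
(MBO) scheme, both with fidelity forcing. For the double-obstacle potential,
Budd, Van Gennip, and Latz \cite{BGL} connected them through a semi-discrete
implicit Euler (SDIE) scheme. Given an interface parameter $\eps>0$, a time step
$\tau\in(0,\eps]$, and a $[0,1]$-valued initial state, this scheme produces
states $u_n^{[\tau]}$ together with obstacle terms $\beta_n^{[\tau]}$, which keep
the states $[0,1]$-valued. The main theoretical result of \cite{BGL} has two parts.
\begin{itemize}
\item For $\tau=\eps$ the SDIE update is the MBO update, up to the breaking of
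ties \cite[Theorem~2.9]{BGL}.
\item Fix $\eps$ such that $\eps^{-1}$ is not an eigenvalue of the matrix $A$ of
Section~\ref{Gwork}, and let $(\hat u,\gamma)$ denote the ACE solution with the
same initial state, whose existence is part of the claim. Then every sequence of
time steps decreasing to zero has a subsequence $\tau_k$ for which, with some
$N_j\to\infty$,
\begin{equation}\label{target}
u^{[\tau_k]}_{\ceil{t/\tau_k}}\to\hat u(t)\ \text{ for all }t\ge0,
\qquad
\frac1{N_j}\sum_{k=1}^{N_j}\beta^{[\tau_k]}_{\ceil{t/\tau_k}}\to\gamma(t)
\ \text{ for a.e. }t\ge0
\end{equation}
\cite[Theorem~2.17]{BGL}. The first limit also holds along the whole sequence
\cite[Corollary~2.18]{BGL}.
\end{itemize}
Nearly all of the work lies in the second part, and that is the part we simplify.
We prove both from the definitions.

\subsection{Contributions of this work}

For any finite graph as in Section~\ref{Gwork}, any fixed $\eps>0$, and any
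$[0,1]$-valued initial state, we do the following.
\begin{itemize}
\item Show that for $\tau\le\eps/2$ the positive and negative parts of the SDIE
velocity grow by at most $\bigO(\tau)$ per step (Lemma~\ref{key}).
\item Deduce from this, in a single passage to the limit, the existence of the
ACE solution and both limits in \eqref{target} (Theorem~\ref{main}). The
eigenvalue condition is not needed.
\item Show that, as $\tau\downarrow0$, the states converge locally uniformly and
the obstacle terms converge outside a countable set of times
(Corollary~\ref{full}). This set can contain a positive time
(Appendix~\ref{app}).
\end{itemize}

\subsection{Background}

Graph classification by the ACE goes back to Bertozzi and Flenner \cite{BF}, and
by the MBO scheme to Merkurjev, Kosti\'c, and Bertozzi \cite{MKB}. Budd and Van
Gennip \cite{BG} introduced the SDIE scheme and established the link without
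fidelity forcing, and \cite{BGL} adapts their argument.

The convergence proof in \cite{BGL} writes the $n$th iterate in terms of all the
obstacle terms up to step $n$, and finds the asymptotics of the three parts of
that formula. This involves inverting $A-\eps^{-1}I$, hence the eigenvalue
condition. It then extracts a weak $L^2_{loc}$ limit of weighted obstacle terms,
passes to strongly convergent Ces\`aro means, and passes again to an almost
everywhere convergent subsequence. Finally it checks the regularity of the limit
and the obstacle condition. Uniqueness is derived from a comparison principle.

A second route is to regard the scheme as a projected Euler method, that is, as a
variant of Moreau's catching-up algorithm \cite{Moreau}. Such methods have a
general convergence theory; see \cite{BV,GV} and, for recent work, \cite{CS}.
Convergence of the states for every $\eps$ is to be expected from that theory.
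The usual argument first obtains a limit of the states, by the Arzel\`a--Ascoli
theorem or a Cauchy estimate. It then takes a weak limit of the velocities, and
recovers the differential inclusion by a convexity argument such as the
convergence theorem of \cite[Section~1.4]{AC}. To reach the second limit in
\eqref{target} from there, one still needs the Banach--Saks theorem and a further
subsequence.

Both routes have to pass a weak limit through a nonlinear constraint. We avoid
this by proving that the velocities converge pointwise, so that the states
converge by integration and the obstacle terms by subtraction. The ingredients
have precedents. Comparing a trajectory with its own time shift, to bound the
norm of the velocity, is classical for monotone evolutions \cite{Brezis}, and so
is our uniqueness argument. Helly's theorem is applied to discrete velocities in
second-order impact problems by Monteiro Marques \cite{MM} and by Paoli and
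Schatzman \cite{PS}. What we add is that, for the SDIE scheme, the time shift
comparison can be made separately for each vertex and each sign. This supplies
the monotone functions that Helly's theorem requires.

\subsection{Groundwork}\label{Gwork}

We use the setting and notation of \cite{BGL}. Let $V$ be the vertex set of a
finite, simple, connected graph with weights $\omega_{ij}=\omega_{ji}\ge0$ and
degrees $d_i:=\sum_j\omega_{ij}>0$. Write $\V$ for the real functions on $V$,
$\V_X$ for those with values in $X\subseteq\mathbb R$, and $\one$ for the constant
function $1$. For a fixed $r\in[0,1]$ put
\[
\ip{u,v}:=\sum_{i\in V}d_i^ru_iv_i,\qquad
\|u\|_\infty:=\max_{i\in V}|u_i|,\qquad
(\Delta u)_i:=d_i^{-r}\sum_{j\in V}\omega_{ij}(u_i-u_j),
\]
and let $\|\cdot\|_\V$ be the norm of this inner product. Fix a fidelity parameter
$\mu\in\V_{[0,\infty)}$ and a reference $\tilde f\in\V_{[0,1]}$, and set
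\[
M:=\operatorname{diag}(\mu),\qquad A:=\Delta+M,\qquad f:=M\tilde f.
\]
Then $\ip{u,Au}=\frac12\sum_{i,j}\omega_{ij}(u_i-u_j)^2+\ip{u,Mu}\ge0$. We allow
$\mu=\mathbf0$, which is the setting of \cite{BG}.

For $u\in\V_{[0,1]}$, let $\B(u)$ be the cone of those $\beta\in\V$ with
$\beta_i\ge0$ where $u_i=0$, $\beta_i=0$ where $0<u_i<1$, and $\beta_i\le0$ where
$u_i=1$. For other $u$ let $\B(u):=\emptyset$. Equivalently,
\begin{equation}\label{VI}
\beta\in\B(u)\iff u\in\V_{[0,1]}\ \text{ and }\ \ip{\beta,\eta-u}\ge0
\ \text{ for all }\eta\in\V_{[0,1]}.
\end{equation}
Indeed, the sign conditions make every term of the inner product non-negative,
and the converse follows by letting $\eta$ differ from $u$ at a single vertex.

For $x\in\mathbb R$ let $x^\pm:=\max\{\pm x,0\}$ and $P(x):=\min\{x^+,1\}$. On $\V$
these maps, and all inequalities, are understood vertexwise. The three cases in
the definition of $\B$ give, for $u,x\in\V$,
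\begin{equation}\label{proj}
u-x\in\B(u)\iff u=P(x).
\end{equation}
Since $P$ is non-decreasing and $1$-Lipschitz on $\mathbb R$, we have for either
sign
\begin{equation}\label{order}
\bigl(P(x)-P(y)\bigr)^\pm\le(x-y)^\pm .
\end{equation}

Our only compactness tool is the following classical fact, which we recall with
its usual proof.

\begin{lem}[Helly's selection theorem]\label{helly}
Let $g_k:(0,\infty)\to\mathbb R$ be non-increasing functions with
$\sup_k|g_k(t)|<\infty$ for each $t$. Then some subsequence converges at every
$t>0$.
\end{lem}
\begin{proof}
By a diagonal argument we may assume that $g_k$ converges at every positive
rational. The function $g:=\limsup_kg_k$ is non-increasing, and
$\liminf_kg_k(t)\ge g(q)$ for all rational $q>t$. Hence $g_k(t)\to g(t)$ wherever
$g$ is continuous. A second diagonal argument handles the countably many
remaining points.
\end{proof}

\subsection{Paper outline}

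Sections~\ref{MBOsec}--\ref{SDIEsec} define the three dynamics, prove uniqueness
for the ACE, and identify the MBO scheme as an SDIE scheme. The new argument is
in Section~\ref{convsec}, and Section~\ref{concl} comments on its scope.
Appendix~\ref{app} exhibits a time at which the obstacle terms do not converge.

\section{The fidelity forced dynamics and the links between them}

\subsection{The MBO scheme}\label{MBOsec}

Fidelity forced diffusion is the linear equation $dv/dt=f-Av$. As differentiation
confirms, its solution with initial state $u$ is
\begin{equation}\label{diffusion}
\St_tu:=u+\int_0^te^{-sA}(f-Au)\,ds.
\end{equation}

\begin{mydef}[MBO scheme, {\cite[Definition 2.4]{BGL}}]
Given $u_n\in\V_{[0,1]}$ and a time step $\tau$, the MBO update $u_{n+1}$ equals
$1$ at the vertices where $\St_\tau u_n\ge\frac12$ and $0$ at all others.
\end{mydef}

\subsection{The Allen--Cahn equation}

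\begin{mydef}[Double-obstacle ACE, {\cite[Definition 2.6]{BGL}}]
Let $\eps>0$. A solution of the ACE is a pair of functions
$u:[0,\infty)\to\V_{[0,1]}$ and $\beta:[0,\infty)\to\V$ such that
$u\in H^1_{loc}\cap C^0$ and, for a.e.\ $t$,
\begin{equation}\label{ACE}
\eps\frac{du}{dt}(t)+\eps Au(t)-\eps f+\frac12\one-u(t)=\beta(t),
\qquad\beta(t)\in\B(u(t)).
\end{equation}
\end{mydef}

The regularity condition means that on each interval $[0,T]$ the function $u$ is
absolutely continuous with square integrable derivative. We will use the equation
in \eqref{ACE} in the form
\begin{equation}\label{ACE2}
\beta=\eps\Bigl(\frac{du}{dt}-F(u)\Bigr),\qquad
F(u):=f-Au+\frac1\eps\Bigl(u-\frac12\one\Bigr).
\end{equation}

\begin{prop}[Cf.\ {\cite[Theorem 2.7(c)]{BGL}}]\label{unique}
If $(u,\beta)$ and $(\tilde u,\tilde\beta)$ solve the ACE and $u(0)=\tilde u(0)$,
then $u=\tilde u$ everywhere and $\beta=\tilde\beta$ almost everywhere.
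\end{prop}
\begin{proof}
Let $w:=u-\tilde u$. By \eqref{VI}, $\ip{\beta,w}\le0\le\ip{\tilde\beta,w}$ a.e.
Hence, a.e.,
\[
\frac\eps2\frac d{dt}\|w\|_\V^2
=\|w\|_\V^2-\eps\ip{Aw,w}+\ip{\beta-\tilde\beta,w}\le\|w\|_\V^2 .
\]
So $e^{-2t/\eps}\|w(t)\|_\V^2$ is non-increasing and vanishes at $t=0$. Thus
$w=\mathbf 0$, and \eqref{ACE2} gives $\beta=\tilde\beta$ a.e.
\end{proof}

\subsection{The SDIE scheme and its link to the MBO scheme}\label{SDIEsec}

\begin{mydef}[SDIE scheme, {\cite[Definition 2.8]{BGL}}]
Let $u_0\in\V_{[0,1]}$, $0<\tau\le\eps$, and $\lambda:=\tau/\eps$. The SDIE
iterates are required to satisfy, for $n\ge0$,
\begin{equation}\label{SDIE}
(1-\lambda)u_{n+1}-\St_\tau u_n+\frac\lambda2\one=\lambda\beta_{n+1},
\qquad\beta_{n+1}\in\B(u_{n+1}).
\end{equation}
\end{mydef}

\begin{thm}[Cf.\ {\cite[Theorem 2.9]{BGL}}]\label{link}
Let $\lambda\in(0,1]$.\footnote{In \cite{BGL} the value $\tau=0$ is also admitted.
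Then \eqref{SDIE}, the minimisation problem, and \eqref{update} all reduce to
$u_{n+1}=u_n$.} Then $u_{n+1}$ satisfies \eqref{SDIE} for some $\beta_{n+1}$ if
and only if it minimises
\[
\lambda\ip{u,\one-u}+\|u-\St_\tau u_n\|_\V^2
\]
over $u\in\V_{[0,1]}$. For $\lambda<1$ the only solution is
\begin{equation}\label{update}
u_{n+1}=P\biggl(\frac{\St_\tau u_n-\frac\lambda2\one}{1-\lambda}\biggr).
\end{equation}
For $\lambda=1$ the solutions are the elements of $\V_{[0,1]}$ that agree with the
MBO update at every vertex where $\St_\tau u_n\ne\frac12$. In each case
\eqref{SDIE} determines $\beta_{n+1}$.
\end{thm}
\begin{proof}
The functional is convex because $\lambda\le1$, and its gradient at $u_{n+1}$ is
twice the left-hand side of \eqref{SDIE}. By \eqref{VI}, the scheme is therefore
exactly the first-order condition for a minimum over $\V_{[0,1]}$. For
$\lambda<1$, divide \eqref{SDIE} by $1-\lambda$ and apply \eqref{proj}, recalling
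that $\B(u_{n+1})$ is a cone. For $\lambda=1$ the scheme reads
$\frac12\one-\St_\tau u_n\in\B(u_{n+1})$. This forces the value $1$ where
$\St_\tau u_n>\frac12$ and the value $0$ where $\St_\tau u_n<\frac12$, and allows
any value in $[0,1]$ elsewhere.
\end{proof}

\subsection{Convergence of the SDIE scheme}\label{convsec}

Fix $\eps>0$ and $u_0\in\V_{[0,1]}$. For $0\le\tau\le\eps/2$ define
\[
F_\tau(u):=\frac1{1-\tau/\eps}
\biggl(\int_0^1e^{-s\tau A}(f-Au)\,ds+\frac1\eps\Bigl(u-\frac12\one\Bigr)\biggr).
\]
This is an affine function of $u$ whose coefficients are continuous in $\tau$, and
$F_0=F$. In particular there is a constant $C$ such that, for all
$\tau\in[0,\eps/2]$ and $x,y\in\V_{[0,1]}$,
\begin{equation}\label{bounds}
\|F_\tau(x)\|_\infty\le C,\qquad
\|F_\tau(x)-F_\tau(y)\|_\infty\le C\|x-y\|_\infty .
\end{equation}
By \eqref{diffusion}, $u+\tau F_\tau(u)=(\St_\tau u-\frac\lambda2\one)/(1-\lambda)$.
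So for $\tau>0$ and $n\ge1$, in terms of the \emph{velocity}
$v_n:=(u_n-u_{n-1})/\tau$, equations \eqref{update} and \eqref{SDIE} become
\begin{align}
u_n&=P\bigl(u_{n-1}+\tau F_\tau(u_{n-1})\bigr),\label{euler}\\
\beta_n&=(\eps-\tau)\bigl(v_n-F_\tau(u_{n-1})\bigr).\label{beta}
\end{align}

\begin{lem}\label{key}
For $0<\tau\le\eps/2$, $n\ge1$, and either sign,
\[
\|v_n\|_\infty\le C\qquad\text{and}\qquad v_{n+1}^\pm\le v_n^\pm+C^2\tau\one .
\]
\end{lem}
\begin{proof}
Since $u_{n-1}=P(u_{n-1})$ and $P$ is $1$-Lipschitz, the first bound follows from
\eqref{euler} and \eqref{bounds}. Now subtract two consecutive instances of
\eqref{euler}, apply \eqref{order}, and divide by $\tau$:
\[
v_{n+1}^\pm\le\bigl(v_n+F_\tau(u_n)-F_\tau(u_{n-1})\bigr)^\pm
\le v_n^\pm+C\|u_n-u_{n-1}\|_\infty\one\le v_n^\pm+C^2\tau\one.\qedhere
\]
\end{proof}

From now on a superscript $[\tau]$ records the time step. With $m:=\ceil{t/\tau}$
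we define the step functions
\[
u_\tau(t):=u_m^{[\tau]}\quad(t\ge0),\qquad
v_\tau(t):=v_m^{[\tau]},\quad\beta_\tau(t):=\beta_m^{[\tau]}\quad(t>0).
\]

\begin{thm}[Cf.\ {\cite[Theorem 2.17]{BGL}}]\label{main}
Let $\eps>0$ and $u_0\in\V_{[0,1]}$. For every sequence of positive time steps
tending to zero there are a subsequence $\tau_k\le\eps/2$ and a solution
$(\hat u,\gamma)$ of the ACE, with $\hat u$ Lipschitz and $\hat u(0)=u_0$, such
that
\[
u_{\tau_k}\to\hat u\ \text{ locally uniformly on }[0,\infty),\qquad
\beta_{\tau_k}(t)\to\gamma(t)\ \text{ for every }t>0 .
\]
In particular, \eqref{target} holds with $N_j=j$.
\end{thm}
\begin{proof}
Discard the finitely many time steps larger than $\eps/2$. By Lemma~\ref{key},
each of the $2|V|$ components of
\begin{equation}\label{monotone}
t\mapsto v_\tau(t)^\pm-C^2\tau\ceil{t/\tau}\one
\end{equation}
is non-increasing on $(0,\infty)$ and has modulus at most $C+C^2(t+\eps)$. By
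Lemma~\ref{helly} they all converge at every $t>0$ along some subsequence
$\tau=\tau_k$, and we take all limits along it. As $\tau\ceil{t/\tau}\to t$, the
velocity $v_\tau(t)=v_\tau(t)^+-v_\tau(t)^-$ has a limit $v(t)$ for every $t>0$.
The function $v$ is measurable and bounded by $C$, so
\[
\hat u(t):=u_0+\int_0^tv(s)\,ds
\]
is Lipschitz, hence in $H^1_{loc}\cap C^0$, and $d\hat u/dt=v$ a.e.

Summing the increments gives $u_\tau(t)=u_0+\int_0^{\tau\ceil{t/\tau}}v_\tau(s)\,ds$.
So for each $T>0$, by dominated convergence,
\[
\sup_{0\le t\le T}\|u_\tau(t)-\hat u(t)\|_\infty
\le C\tau+\int_0^T\|v_\tau(s)-v(s)\|_\infty\,ds\to0 .
\]
In particular $\hat u$ takes values in $\V_{[0,1]}$. For each $t>0$, \eqref{beta}
now yields
\begin{equation}\label{gamma}
\beta_\tau(t)=(\eps-\tau)\Bigl(v_\tau(t)-F_\tau\bigl(u_\tau(t)-\tau v_\tau(t)\bigr)\Bigr)
\to\eps\bigl(v(t)-F(\hat u(t))\bigr)=:\gamma(t).
\end{equation}
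Set $\gamma(0):=\mathbf0$. Then $(\hat u,\gamma)$ satisfies \eqref{ACE2} a.e.
Moreover $\beta_\tau(t)\in\B(u_\tau(t))$, and the condition \eqref{VI} is preserved
under limits, so $\gamma(t)\in\B(\hat u(t))$. Thus $(\hat u,\gamma)$ solves the
ACE. The last assertion holds because the Ces\`aro means of a convergent sequence
converge to its limit.
\end{proof}

Together with Proposition~\ref{unique}, this proves \cite[Theorem~2.17]{BGL}. As
in \cite{BGL}, uniqueness removes the subsequence for the states. Here it does so
for the obstacle terms as well.

\begin{cor}[Cf.\ {\cite[Corollary 2.18]{BGL}}]\label{full}
Let $\eps>0$ and $u_0\in\V_{[0,1]}$, and let $\hat u$ be the ACE trajectory with
$\hat u(0)=u_0$.
\begin{enumerate}
\item[i.] As $\tau\downarrow0$, $u_\tau\to\hat u$ locally uniformly on $[0,\infty)$.
\item[ii.] The trajectory $\hat u$ is differentiable at all but countably many
$t>0$. At every $t>0$ where it is differentiable,
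\[
\lim_{\tau\downarrow0}\beta_\tau(t)
=\eps\Bigl(\frac{d\hat u}{dt}(t)-F(\hat u(t))\Bigr).
\]
\end{enumerate}
\end{cor}
\begin{proof}
It suffices to show that every sequence of time steps tending to zero has a
subsequence with the stated limits. Take the one from Theorem~\ref{main}. By
Proposition~\ref{unique} its limit trajectory is $\hat u$, which proves (i).

For (ii), let $v$ be the limit velocity along this subsequence. Passing to the
limit in \eqref{monotone} shows that $v(t)^\pm-C^2t\one$ is non-increasing. Hence
$v$ has left and right limits $v_L(t)$ and $v_R(t)$ at every $t>0$, these agree
outside a countable set, and
\[
v_R(t)^\pm\le v(t)^\pm\le v_L(t)^\pm .
\]
Since $\hat u$ is a primitive of $v$, its left and right derivatives are $v_L$ and
$v_R$. So $\hat u$ is differentiable exactly where these agree, and there the
inequalities force $v(t)=\frac{d\hat u}{dt}(t)$. Now apply \eqref{gamma}.
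\end{proof}

\begin{nb}
The proof of Theorem~\ref{main} constructs the ACE solution, so no existence
theory for differential inclusions has been assumed. No matrix is inverted, which
is why neither $\mu\ne\mathbf0$ nor the eigenvalue condition is needed.
\end{nb}

\section{Conclusion}\label{concl}

On a finite graph and for fixed $\eps$, convergence of the SDIE scheme to the
double-obstacle ACE comes down to the inequality
$v_{n+1}^\pm\le v_n^\pm+C^2\tau\one$ and Helly's theorem. This recovers the
convergence theorem of \cite{BGL}, removes its eigenvalue condition, and replaces
the Ces\`aro means by the obstacle terms themselves.

The argument is qualitative and gives no rate of convergence; for rates for
catching-up schemes see \cite{BV,CS}. It also relies, through \eqref{order}, on
the projection acting separately at each vertex. It therefore does not apply as it
stands to constraints that couple the vertices, such as the mass constraint of
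\cite{BGmass}.

\appendix
\section{A time at which the obstacle terms do not converge}\label{app}

We show that the convergence in Corollary~\ref{full}(ii) can fail where $\hat u$
is not differentiable. On any graph take $\eps=1$, $\mu=\tilde f=\frac12\one$, and
$u_0=\frac12(1+e^{-1/4})\one$. For a constant state $u=(\frac12+y)\one$ we have
$F(u)=\frac12y\one$ and $\St_\tau u=(\frac12+e^{-\tau/2}y)\one$. So for
$\tau\le\frac12$, \eqref{update} gives $u_n=(\frac12+y_n)\one$ with
\[
y_n=\tfrac12\min\bigl\{1,e^{\kappa n\tau-1/4}\bigr\},\qquad
\kappa:=-\tfrac12-\tau^{-1}\log(1-\tau)=\tfrac12+\tfrac12\tau+\bigO(\tau^2).
\]
Let $t=\frac12$ and $m=\ceil{t/\tau}$, and write $(m-1)\tau=\frac12-\theta\tau$
with $\theta\in(0,1]$. Then $y_m=\frac12$, because $\kappa>\frac12$, while
$\kappa(m-1)\tau-\frac14=\frac14(1-2\theta)\tau+\bigO(\tau^2)$. Hence
$v_m=\frac18(2\theta-1)^+\one+\bigO(\tau)$, and \eqref{beta} gives
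\[
\beta_\tau(\tfrac12)=\Bigl(\tfrac18(2\theta-1)^+-\tfrac14\Bigr)\one+\bigO(\tau).
\]
For $\tau=1/k$ we have $\theta=1$ when $k$ is even and $\theta=\frac12$ when $k$ is
odd. So $\beta_{1/k}(\frac12)$ has the two limit points $-\frac18\one$ and
$-\frac14\one$.

\end{document}
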